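# Efficient Coordination Without a Model: An Aspiration-based Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Brafman and Tennenholtz proved that the players of a common-interest stochastic game can earn a near-optimal average payoff in polynomial time without seeing each other's actions. Their proof is a chain of six reductions to the R-MAX algorithm. We give a short, self-contained proof. Each player keeps an action as long as it meets an aspiration level. When the action falls short, the player lowers the level slightly and draws a new action at random. The analysis consists of a telescoping sum and an elementary fact about random walks, and it uses no single-agent learning theorem and no concentration inequality. It also removes the assumption that the players share a bound on the sizes of their action sets.

## 1. Introduction

A team of agents in an unknown environment has two problems to solve. It must discover which combinations of actions are good, and its members must settle on the same combination. A standard model for this situation is the *common-interest stochastic game* (CISG), a stochastic game (Shapley, 1953) in which everyone is paid the same amount at every step. The second problem is especially acute under *imperfect monitoring*, where an agent sees the state and the payoff but never learns what the others did.

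Brafman and Tennenholtz (2003) showed that both problems can be solved in polynomial time. In their proof, agents who share an ordering of the joint actions emulate the deterministic single-agent learner R-MAX (Brafman & Tennenholtz, 2002). Agents who lack such an ordering guess an order on the players, enumerate the possible sizes of the action sets, and run R-MAX under each guess. They then exploit the best guess while checking that its success was not an accident. The analysis of R-MAX is a separate and substantial ingredient. We know of no simpler proof of the full theorem, and the closest later results address different settings. Yongacoglu, Arslan and Yüksel (2022) obtain convergence to team-optimal policies without observed actions, but their guarantee is asymptotic. Xu, Bi and Chang (2026) obtain square-root regret in episodic games by emulating the Q-learning algorithm of Jin et al. (2018), but they assume an agreed ordering of the joint actions.

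In this paper we show that one rule solves both problems. The agents start with aspirations that are as high as possible. Whenever an aspiration is missed, they lower it slightly and each draws a new action. They have seen the same payoffs, so they redraw at the same moment, and nobody needs a name for the resulting joint action. An aspiration can be lowered only so many times, so the agents earn almost what they aspire to. It is also unlikely to sink far below the optimum, because on the way down the agents draw an optimal joint action that never misses it.

The ingredients have precedents:

- Aspirations that adjust to experience go back to Simon (1955). Switching actions at random when they are missed has been studied in repeated games (Stimpson & Goodrich, 2003; Chasparis, Arapostathis & Shamma, 2013), and Yongacoglu et al. apply aspirations to whole policies.
- Keeping an arm until it fails a test is a familiar bandit strategy (Herschkorn, Peköz & Ross, 1996; Michel, Hajiabolhassan & Ortner, 2023).
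- Counting the decreases of an optimistic value is a main idea of Delayed Q-learning (Strehl et al., 2006).
- Common observations keep the agents synchronized in the work of Lauer and Riedmiller (2000) and of Brafman and Tennenholtz (2003).
- Restarting with longer horizons to handle an unknown mixing time comes from Kearns and Singh (1998).

Our contribution is the rule that ties each small decrease of a value to one fresh random action, and the short analysis that this permits.

Section 2 fixes the model. Section 3 gives the algorithm and proves the theorem, and Section 4 discusses variants and limitations. The Appendix proves the fact about random walks.

## 2. Background

We work in the setting of Brafman and Tennenholtz (2003), allowing any number of players.

### 2.1 Game Definitions

**Definition 1** *A CISG consists of a set of $N$ states, a finite action set for each player, and the following data for every state $s$ and every joint action $a$, that is, every choice of one action per player:*

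- **Payoff:** *a number $r(s,a)\in[0,R_{max}]$, received by all players.*
- **Transition:** *a probability distribution $tr(s,a,\cdot)$ from which the next state is drawn.*

We write $K$ for the number of joint actions. Both $N$ and $K$ are at most the size of the description of the game. Under imperfect monitoring, an agent observes only the states, the payoffs and its own actions.

The *induced MDP* is the Markov decision process in which a single controller chooses the joint action. Let $W(s,h)$ be the largest expected total payoff that this controller can collect in $h$ steps from $s$. Thus $W(s,0)=0$, and

$$W(s,h)=\max_a\Big[r(s,a)+\sum_{s'}tr(s,a,s')\,W(s',h-1)\Big]. \tag{1}$$

### 2.2 Assumptions, Complexity and Optimality

All agents run the same algorithm from the first step, each with its own independent random choices. An agent knows its own action set and $R_{max}$. We divide the payoffs by $R_{max}$ and assume from now on that they lie in $[0,1]$, so that $0\le W(s,h)\le h$. In the original units, $1/\epsilon$ in our time bound becomes $R_{max}/\epsilon$, a ratio on which R-MAX also depends polynomially.

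The induced MDP is assumed to be ergodic, so its optimal long-run average payoff $v$ is the same from every state. Let $T_{mix}$ be the *$\epsilon$-return mixing time* of an optimal policy (Kearns & Singh, 1998). Over any horizon longer than $T_{mix}$, and from any state, that policy has expected average payoff at least $v-\epsilon$. We use these assumptions only through their consequence

$$W(s,n)\ge n(v-\epsilon)\qquad\text{for all states } s \text{ and all } n>T_{mix}. \tag{2}$$

The agents do not know $T_{mix}$.

An algorithm is a *near-optimal polynomial-time learning algorithm* if, for $\epsilon>0$ and $0<\gamma,\delta<1$, there is a $T$ with the following two properties. It is polynomial in $1/\epsilon$, $1/\gamma$, $1/\delta$, $T_{mix}$ and the size of the game. For each $t>T$, with probability at least $1-\delta$, the actual average payoff of the first $t$ steps is at least $(1-\gamma)(v-2\epsilon)$. Since payoffs are nonnegative and $v\le1$, only $\epsilon<1$ needs attention.

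## 3. The Algorithm

We prove the following explicit statement.

**Theorem 1** *There is an algorithm for CISGs under imperfect monitoring, using no information about the other agents' action sets, with the following property. For $0<\epsilon,\delta<1$, let*

$$n_0=1+\Big\lceil\max\Big\{T_{mix},\ \frac4\epsilon,\ 2K\ln\frac{2NK^2}{\delta}\Big\}\Big\rceil,\qquad T=\Big(\frac{2(n_0+2N)}{\epsilon}\Big)^9 .$$

*With probability at least $1-\delta$, the actual average payoff of the first $t$ steps is at least $v-2\epsilon$ for all $t\ge T$ simultaneously. The algorithm does not depend on $\epsilon$ or $\delta$.*

The main theorem of Brafman and Tennenholtz (2003) follows, and its hypothesis on the action sets can be omitted.

**Corollary 1** *Two-player CISGs under imperfect monitoring admit a near-optimal polynomial-time learning algorithm, whether or not the agents share a polynomial bound on their numbers of actions.*

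**Proof:** The $T$ above is polynomial in the required parameters. A nonnegative number that is at least $v-2\epsilon$ is also at least $(1-\gamma)(v-2\epsilon)$. □

The proof of Theorem 1 needs one probabilistic fact, whose short proof is in the Appendix.

**Lemma 1** *Let $X_1,X_2,\dots$ be bounded, independent, identically distributed random variables with mean $\mu>0$, and suppose that $X_j\le b$. With probability at least $\mu/b$, all the partial sums $X_1+\dots+X_k$, $k\ge1$, are positive.*

We first suppose that the agents are given a horizon $n>T_{mix}$, and then remove this assumption.

**Case 1: A known bound on the mixing time.** Divide time into *blocks* of $n$ consecutive steps. This is only bookkeeping, and the game is never reset. The agents are at *position* $(s,h)$, where $1\le h\le n$, if the state is $s$ and $h$ steps of the block remain, counting the current one. There are $Nn$ positions. Each agent runs the following procedure, which we call ASPIRE($n$).

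> **Initialize:** For every position $x$, store an *aspiration* $V(x)=n$, a *balance* $B(x)=0$, and one of your own actions, drawn uniformly at random. By convention, $V(s,0)=0$ at all times.
>
> **Repeat:** At position $x=(s,h)$:
>
> - **Act.** Play the action stored at $x$. Observe the payoff $r$ and the next state $s'$.
> - **Record.** Add the *surplus* $r+V(s',h-1)-V(x)$ to $B(x)$.
> - **Drop.** If $B(x)<0$, decrease $V(x)$ by $n^{-4}$, reset $B(x)$ to $0$, and redraw the action stored at $x$ uniformly at random.

The tables $V$ and $B$ are determined by the observed states and payoffs, so they are the same for all agents. The agents therefore drop together, and each drop produces a fresh, uniformly distributed joint action.

Aspirations never become negative. Indeed, as long as all of them are nonnegative, a position with aspiration $0$ receives only nonnegative surpluses and cannot drop. Thus $V(x)$ descends one step at a time through the *levels* $n,\ n-n^{-4},\ \dots,\ 0$, and each position has at most $n^5$ drops.

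We first show that the agents earn what they aspire to, up to a fixed loss.

**Lemma 2** *Let $V_j$ be the aspiration of the first position of block $j$, at the moment this block begins. In every run and for every $k$, the total payoff of the first $k$ blocks is at least $V_1+\dots+V_k-Nn^7$.*

**Proof:** Within a block, the aspiration added in one step's surplus is subtracted in the next step's surplus. It does not change in between, since a step modifies only its own position. The surpluses of block $j$ therefore add up to its payoff minus $V_j$.

On the other hand, the sum of all surpluses so far equals the sum of the current balances plus the sum of the balances erased at drops. The current balances are nonnegative. An erased balance is at least $-n$, because it was nonnegative before its last surplus, and every surplus is at least $-n$. There are at most $Nn\cdot n^5$ drops, so the sum of all surpluses is at least $-Nn^7$. □

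Next we show that the aspirations stay high. For $0\le h\le n$, define the *floor*

$$F(s,h)=W(s,h)-\frac{2h}{n}.$$

**Lemma 3** *From any initial state, with probability at least $1-Nne^{-n/K}$, we have $V(x)\ge F(x)$ at all positions $x$ and all times.*

**Proof:** We draw all the randomness in advance. Independently for each position $x=(s,h)$ and each level $\ell$, draw a uniform joint action $a$, and then independent states $s_1,s_2,\dots$ from $tr(s,a,\cdot)$. On the $j$th visit to $x$ made while $V(x)=\ell$, let the agents play $a$ and let the next state be $s_j$. An aspiration never returns to a level it has left, so this gives the run its correct distribution.

Call $\ell$ *safe* for $x$ if all partial sums of the variables

$$X_j=r(s,a)+F(s_j,h-1)-\ell$$

are positive. As $F$ is not random, this event depends only on the draws for $(x,\ell)$. Hence different levels are safe independently.

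Suppose that $F(x)>0$. The interval $[F(x),F(x)+1/n)$ lies within $[0,n]$, so it contains $n^3$ levels. Let $\ell$ be one of them. With probability at least $1/K$, its joint action $a$ attains the maximum in (1). Given any such $a$, the $X_j$ are independent and identically distributed, with

$$X_j\le 1+(h-1)\le n,\qquad E[X_j]=W(s,h)-\frac{2(h-1)}{n}-\ell=F(x)+\frac2n-\ell>\frac1n .$$

By Lemma 1, $\ell$ is safe with probability at least $1/(Kn^2)$. The probability that none of the $n^3$ levels is safe is thus at most $(1-1/(Kn^2))^{n^3}\le e^{-n/K}$. So, with probability at least $1-Nne^{-n/K}$, every position $x$ with $F(x)>0$ has a safe level $\ell\ge F(x)$.

On this event, we prove by induction on $h$ that $V(s,h)\ge F(s,h)$ for all $s$ at all times. This is clear when $F(s,h)\le0$, which includes $h=0$. Otherwise, let $\ell\ge F(x)$ be safe for $x=(s,h)$. If $V(x)$ reaches $\ell$, the balance of $x$ starts there at $0$. By the induction hypothesis, the $j$th surplus added to it is at least $X_j$. The balance therefore never becomes negative, and $V(x)$ never falls below $\ell$. □

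On the event of Lemma 3, inequality (2) gives $V_j\ge n(v-\epsilon-2/n)$ for every block $j$. Apply Lemma 2 to the complete blocks among the first $t$ steps. These cover all but fewer than $n$ of the steps, and the others have nonnegative payoffs. Since $v\le 1$ and $n\le Nn^7$, we conclude that with probability at least $1-Nne^{-n/K}$,

$$\text{total payoff of the first } t \text{ steps}\ \ge\ t\Big(v-\epsilon-\frac2n\Big)-2Nn^7\qquad\text{for all } t. \tag{3}$$

**Case 2: Unknown mixing time.** The full algorithm works in phases $n=1,2,\dots$. Phase $n$ occupies steps $n^9$ through $(n+1)^9-1$, and in it the agents run ASPIRE($n$) from scratch.

Case 1 applies to each phase $n\ge n_0$, conditionally on everything that precedes it. Using $n\le Ke^{n/(2K)}$, the probability that (3) fails in any of these phases is at most

$$\sum_{n\ge n_0}Nne^{-n/K}\ \le\ NK\sum_{n\ge n_0}e^{-n/(2K)}\ \le\ 2NK^2e^{-(n_0-1)/(2K)}\ \le\ \delta .$$

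Suppose that it fails in none, and let $t\ge T$, so that $t\ge n_0^9$. Add up (3) over the phases $n\ge n_0$ begun by step $t$, cutting the last one off at step $t$. Each of these phases has $2/n\le\epsilon/2$ and $n\le t^{1/9}$, so their terms $2Nn^7$ total at most $2Nt^{8/9}$. The earlier phases occupy fewer than $n_0^9\le n_0t^{8/9}$ steps. Hence the average payoff of the first $t$ steps is at least

$$v-\frac{3\epsilon}{2}-\frac{n_0+2N}{t^{1/9}}\ \ge\ v-2\epsilon .$$

This proves Theorem 1. □

## 4. Discussion

The proof is short because it never has to certify anything. No transition probability is estimated, no policy is computed, and no ordering is agreed on or tested. A bad action may survive by luck, but while it does so its balance is nonnegative, which is all that Lemma 2 requires. A good action may be discarded by bad luck, but this costs only one level. Moreover, Lemma 2 concerns the payoffs actually received, so there is no need to pass from expected to actual payoffs.

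The algorithm is also cheap to run. If a position is initialized when it is first needed, each step takes a constant number of table accesses, arithmetic operations and random draws, and the agents need not know $N$. The number of players enters only through $K$, and the agents need not know that number either.

Two variants require no new argument. If the action sets depend on the state, let $K$ be the largest number of joint actions at any state. If the payoffs are random in $[0,1]$, with all agents observing the same realization, draw each payoff together with $s_j$ in Lemma 3 and use it in $X_j$. Identical observations are essential to our argument, since they are what makes the agents drop together.

We chose the parameters to keep the calculation simple, and the resulting polynomial has high degree. The rate does not compete with the square-root regret available in episodic games with an agreed ordering (Xu et al., 2026). We leave open whether an equally simple rule can attain that rate.

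## Appendix A. Random Walks with Positive Drift

Lemma 1 is classical. The argument below is the one used by Garsia (1965) for the maximal ergodic theorem.

**Proof of Lemma 1:** Let $Y_k$ be the smallest of the first $k$ partial sums of $X_1,X_2,\dots$. Let $Y_k'$ be the same quantity for $X_2,X_3,\dots$, so that $Y_k'$ is distributed as $Y_k$. Then

$$Y_k\ \ge\ Y_{k+1}\ =\ X_1+\min(0,Y_k').$$

Taking expectations, and then using $Y_k\le X_1\le b$, we get

$$\mu\ \le\ E[Y_k]-E[\min(0,Y_k)]\ =\ E[\max(0,Y_k)]\ \le\ b\,\Pr(Y_k>0).$$

As $k$ grows, the events $\{Y_k>0\}$ decrease to the event that all partial sums are positive. □
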